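\documentclass[oneside,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Ad}{Ad}

\title[Nearly Square-Root Acceleration of the Kaczmarz Algorithm]
{Strong Over-relaxation Gives the Symmetric Kaczmarz Algorithm a Nearly Square-Root Rate on Dense Systems with Bounded Norm and Separated Rows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider a consistent system of $k$ linear equations with unit rows. Suppose that the nonzero eigenvalues of its Gram matrix lie in $[\mu,\Lambda]$ and that the off-diagonal entries have modulus at most $1-\sigma$. For every $\eta\in(0,1)$ we construct a periodic schedule of forward and backward Kaczmarz sweeps that, in exact arithmetic, halves the error in $C_\eta(\Lambda\log(2k)/\sigma)^{O(1)}\mu^{-1/2-\eta}$ sweeps. Each relaxation parameter is either zero or within $\eta$ of $2$. The matrix need not be sparse or consistently ordered, and the algorithm uses no momentum and no block solves. The schedule is fixed in advance. It depends on the matrix only through the bounds above and the positions of the large entries of the Gram matrix. The exponent $1/2$ cannot be lowered. The result also applies to point SOR with sweeps in both directions and, counted in node updates, to the distributed Kaczmarz algorithm on every tree.
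\end{abstract}

\maketitle

\section{Introduction}

Let $A$ be a complex $k\times d$ matrix with rows $\vec a_1^*,\dots,\vec a_k^*$, scaled to have unit length. The Kaczmarz algorithm \cite{Kacz} solves $A\vec x=\vec b$ by visiting one equation at a time and making the update
\begin{equation}\label{step}
\vec x\ \longmapsto\ \vec x+\omega\,(b_v-\vec a_v^*\vec x)\,\vec a_v .
\end{equation}
It is equivalent to successive over-relaxation (SOR) for the Gram matrix $AA^*$. Let $\kappa$ be the ratio of the largest to the smallest nonzero eigenvalue of that matrix. Young \cite{Young} showed that if the matrix is consistently ordered, then a parameter $\omega$ just below $2$ lowers the number of sweeps from order $\kappa$ to order $\sqrt\kappa$. Consistent ordering requires many pairs of rows to be exactly orthogonal, and a Gram matrix without zero entries is never consistently ordered when $k\geq3$. The general bound, with a suitable constant parameter, is $O(\kappa\log k)$ sweeps \cite{OZ}.

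Borgard, Harding, Duba, Makdad, Mayfield, Tuggle and Weber \cite{BHD} proposed to accelerate the tree-based Kaczmarz algorithm of \cite{HKW} by \emph{strong over-relaxation}, that is, by parameters larger than $2$. Their idea is to isolate a group of equations and to require only that the group as a whole act as a contraction. They proved convergence under this condition, and they observed that nearly orthogonal leaves tolerate especially large parameters. Their evidence for acceleration is numerical, and it is weaker for groups whose equations are processed one after another. This leaves the question of whether strong over-relaxation can improve the order of convergence, even on a path, where no two equations are processed in parallel.

\subsection{Main Results}
We show that it can, if the parameters vary with the equation and with time. Our assumptions are that the system is consistent and that, for some $0<\mu\le1\le\Lambda$ and $0<\sigma\le1$,
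\begin{gather}
\text{the nonzero eigenvalues of $AA^*$ lie in $[\mu,\Lambda]$,}\tag{A1}\label{A1}\\
|\vec a_u^*\vec a_v|\le1-\sigma\quad\text{whenever }u\ne v.\tag{A2}\label{A2}
\end{gather}
Our main result (Theorem \ref{main}) is that for every $\eta\in(0,1)$ there is a periodic schedule that halves the error in at most
\begin{equation}\label{bound}
C_\eta\Big(\frac{\Lambda\log_2(2k)}{\sigma}\Big)^{c}\,\mu^{-1/2-\eta}
\end{equation}
forward and backward sweeps, where $c$ is an absolute constant. All parameters lie in $\{0\}\cup(2-\eta,2+\eta)$. For bounded $\Lambda$ and $1/\sigma$, this is $\kappa^{1/2+\eta}$ sweeps up to powers of $\log k$, whatever the order of the equations and however dense the Gram matrix. No schedule attains an exponent below $1/2$ (Proposition \ref{lower}).

Apart from $\eta,k,\mu,\Lambda,\sigma$, the construction needs to know only which pairs of rows have an inner product above a certain threshold. If there is no such pair, then a randomly drawn schedule, independent of the system, works with high probability. We obtain the corresponding bound on node updates for the distributed algorithm on any tree (Corollary \ref{tree}), and on SOR sweeps for positive semidefinite matrices (Corollary \ref{SOR}). The latter covers the Laplacian of every connected simple graph with at least three vertices, with no bound on the degrees.

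The proof has two parts. First, a bounded number of sweeps through a nearly orthogonal group of equations imitates a relaxed block projection, up to an error of any prescribed order (Proposition \ref{block}). The number of sweeps does not depend on the size of the group. Second, such block operations can apply a Chebyshev approximation of a resolvent, at a cost that is nearly proportional to its degree (Proposition \ref{shear}). The residuals of one block serve as working storage, so no second vector is needed.

These results concern exact arithmetic. The iterates inside a period can be exponentially large, and the constants in \eqref{bound} are large. Also, the proof needs sweeps in both directions. We make no claim of practical efficiency.

\subsection{Notation}
Norms are Euclidean norms and the operator norms induced by them. We write $\cG=AA^*$ and $\cH=\mathcal R(A^*)$, and we regard all operators as acting on $\cH$. The solution of minimal norm is $\vec x^M$. For operators $X$, $Z$ and an invertible operator $g$, we write
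\[
(\ad X)Z=XZ-ZX,\qquad(\Ad g)Z=gZg^{-1}.
\]
The norm of such a map is induced by the operator norm of $Z$. The Chebyshev polynomials of the first and second kind are $T_l$ and $U_l$.

\subsection{The Kaczmarz Algorithm with Variable Relaxation}
A \emph{sweep} applies \eqref{step} for $v=1,\dots,k$, or in the reverse order, with a parameter $\omega_v$ for each equation. A \emph{schedule} is a sequence of sweeps. An iteration of the symmetric Kaczmarz algorithm \cite{BE} is a forward sweep followed by a backward sweep. Since parameters may vanish, any $N$ sweeps fit into $N$ such iterations.

If $\vec x^{(0)}\in\cH$, then the error $\vec x-\vec x^M$ stays in $\cH$, and \eqref{step} multiplies it by
\[
I+(\lambda-1)\vec a_v\vec a_v^*,\qquad\lambda=1-\omega .
\]
We identify a finite schedule with the product of these operators. Fix $\eta\in(0,1)$ and put
\[
\mathcal I=\big(-(1+\eta),\,-(1+\eta)^{-1}\big).
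\]
This interval is closed under $\lambda\mapsto1/\lambda$, and $\lambda\in\mathcal I$ implies $|\omega-2|<\eta$.

\subsection{Substructures of a System}
Partition the equations into \emph{blocks} $G_1,\dots,G_m$. We allow empty blocks, and so we may assume that $m\ge2$. Let $E_i$ be the orthogonal projection onto $\cH_i=\operatorname{span}\{\vec a_v:v\in G_i\}$, and let $P_i=I-E_i$. Write the Gram matrix of $G_i$ as $I+L_i+L_i^*$, where $L_i$ is strictly lower triangular.

\begin{definition}\label{D:paving}
The partition is a \emph{$(\delta,\sigma)$-paving} provided that
\begin{enumerate}
\item $\|L_i\|\le\delta$ for every $i$;
\item $\|E_iE_j\|\le1-\sigma/2$ whenever $i\ne j$.
\end{enumerate}
\end{definition}

A \emph{block sweep} is a sweep that uses a single value $\lambda\in\mathcal I$ for the equations of one block and $\omega=0$ for all other equations. It consists of the one-row updates \eqref{step}. A \emph{word of length $N$} is a product of $N$ block sweeps. Reversing all the updates of a word gives its adjoint. Reversing them and replacing each $\lambda$ by $1/\lambda$ gives its exact inverse. Both are words of the same length.

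\subsection{Related Work}
The influence of the ordering on SOR was studied by Varga \cite{Varga}. For worst-case bounds on the cyclic Kaczmarz algorithm, see \cite{OZ,YD}. Random selection of the equations needs the equivalent of $O(1/\mu)$ sweeps \cite{SV}. Square-root rates for general matrices are known when additional vectors are stored, either through conjugate gradients \cite{BE} or through momentum \cite{LS,LW}. Step sizes alone are known to accelerate gradient descent; see \cite{AP,JH}. A gradient step, however, evaluates all the residuals at one point, whereas a sweep evaluates each residual at a different point.

We borrow several ideas. Row pavings were brought to the Kaczmarz algorithm by Needell and Tropp \cite{NT}, who assume that the block projections are available. Our pavings come from Tropp's estimate for random submatrices \cite{Tropp}, which continues work of Bourgain and Tzafriri \cite{BT}. Cancelling errors to high order by composing steps and their inverses is the principle behind high-order splitting methods \cite{Suzuki}. Isolating one entry of a matrix by a badly scaled conjugation is used for width-two branching programs by Bringmann, Ikenmeyer and Zuiddam \cite{BIZ}. Lemma \ref{pair} rests on the classical theory of two subspaces \cite{Halmos}.

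\section{Nearly Orthogonal Blocks}\label{S:blocks}

Fix an integer $p\ge2$. In this section and the next, the constants implied by $O(\cdot)$ depend only on $p$ and $\eta$. In particular, they do not depend on the sizes of the blocks.

Let $\mathcal A$ be the real algebra of polynomials in noncommuting variables $\mathsf x,\mathsf y$, modulo all monomials of degree at least $p$. For $\lambda\in\mathcal I$, define
\[
\alpha(\lambda)=\big(1+(1-\lambda)\mathsf x\big)^{-1},\qquad
\beta(\lambda)=1+(1-1/\lambda)\mathsf y,\qquad
\phi(\lambda)=\lambda\,\alpha(\lambda)\beta(\lambda).
\]

\begin{lemma}\label{group}
The scalar $-1$ is a finite product of elements $\phi(\lambda)^{\pm1}$ with $\lambda\in\mathcal I$. Moreover, there are a product map
\begin{equation}\label{Phi}
\Phi(\lambda_1,\dots,\lambda_n)=\phi(\lambda_1)^{\pm1}\cdots\phi(\lambda_n)^{\pm1}
\end{equation}
and a real-analytic curve $\vec\lambda(s)$ in $\mathcal I^n$, defined near $s=0$, such that
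\[
\Phi(\vec\lambda(s))\,\Phi(\vec\lambda(0))^{-1}=e^s .
\]
\end{lemma}

\begin{proof}
Let $\mathcal X=1+\mathsf x\,\mathbb R[\mathsf x]$ and $\mathcal Y=1+\mathsf y\,\mathbb R[\mathsf y]$, and let $\Gamma\subset\mathcal A$ be the group generated by the three abelian groups $\mathbb R^\times$, $\mathcal X$ and $\mathcal Y$. It is the nilpotent Lie group $\mathbb R^\times\times\exp\mathfrak n$, where $\mathfrak n$ is the Lie algebra generated by the positive powers of $\mathsf x$ and $\mathsf y$. We claim that the elements $\phi(\lambda)$ generate $\Gamma$.

Taking logarithms identifies $\mathbb R^\times\times\mathcal X\times\mathcal Y$ with $\{\pm1\}\times\mathbb R^{2p-1}$. The triple $(\lambda,\alpha(\lambda),\beta(\lambda))$ has sign $-1$, and its other coordinates are nonzero constant multiples of
\[
\log|\lambda|,\qquad(1-\lambda)^j,\qquad(1-1/\lambda)^j\qquad(1\le j<p).
\]
The derivatives of these functions are linearly independent on $\mathcal I$. Hence the curve has linearly independent tangent vectors at some $2p-1$ points. By the inverse function theorem, the subgroup generated by the triples is open. Since it contains an element of sign $-1$, it is all of $\mathbb R^\times\times\mathcal X\times\mathcal Y$. Thus the subgroup generated by the $\phi(\lambda)$ maps onto $\Gamma/[\Gamma,\Gamma]$. A subgroup of a nilpotent group with this property is the whole group. This proves the claim and the first assertion.

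The countably many maps \eqref{Phi} cover $\Gamma$. By Sard's theorem, one of them is a submersion at some point $\vec\lambda(0)$. It has a local analytic right inverse there, which we apply to the curve $e^s\Phi(\vec\lambda(0))$.
\end{proof}

\begin{proposition}\label{block}
There is $s_0\in(0,1)$, depending only on $p$ and $\eta$, with the following property. For each block with $\|L_i\|\le\delta\le1/8$ there are words $F_i$ and $B_i(s)$, $|s|\le s_0$, of length $O(1)$, such that
\begin{align}
F_i^{\pm1}&=I-2E_i+O(\delta^p),\label{F}\\
B_i(s)^{\pm1}&=\exp(\pm sE_i)+O(|s|\delta^p),\label{B}\\
B_i(s)&=I+s\dot B_i+O(s^2),\qquad\dot B_i=E_i+O(\delta^p).\label{Bdot}
\end{align}
These words use only the equations of $G_i$, so they preserve $\cH_i$ and are the identity on $\cH_i^\perp$. Their parameters do not depend on the system.
\end{proposition}

\begin{proof}
The rows of the block form a basis of $\cH_i$ whose Gram matrix has spectrum in $[3/4,5/4]$. It therefore suffices to prove the estimates in this basis. The update at $v$ subtracts $\omega$ times the $v$th entry of $(I+L_i+L_i^*)\vec y$ from the $v$th entry of the coordinate vector $\vec y$. So a forward block sweep has the SOR matrix
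\[
(I+\omega L_i)^{-1}\big((1-\omega)I-\omega L_i^*\big).
\]
This is the expression $\phi(\lambda)$ with $\mathsf x=L_i$ and $\mathsf y=L_i^*$. Its inverse is the backward block sweep with value $1/\lambda$. Let $F_i$ and $B_i(s)$ be the words given by the products for $-1$ and for $e^s$ in Lemma \ref{group}. Then $B_i(0)=I$ exactly.

In the product for $e^s$, substitute $\mathsf x=zL_i$ and $\mathsf y=zL_i^*$ and subtract $e^sI$. Call the result $\Delta(z,s)$. For complex $s$ in a small fixed disc, every parameter satisfies $|1-\lambda|\le4$ and $|1-1/\lambda|\le4$. For such $s$ and $|z|\le1/(8\delta)$, every factor $\alpha^{\pm1}$ and $\beta^{\pm1}$ has norm at most $2$. Hence $\Delta$ is analytic and $O(1)$ there. It vanishes at $s=0$, and by Lemma \ref{group} it vanishes to order $p$ at $z=0$. The Schwarz lemma gives $\Delta(1,s)=O(|s|\delta^p)$, and Cauchy's estimates in $s$ give \eqref{Bdot}. The same argument without $s$ applies to $F_i$. The estimates for the inverses follow because words of length $O(1)$ have inverses of norm $O(1)$.
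\end{proof}

When $\delta$ is small and $s>0$, the word $B_i(s)$ expands $\cH_i$. No product of updates with $\omega\in[0,2]$ can do this.

\section{Paved Systems}\label{S:paved}

Throughout this section, the system satisfies \eqref{A1} and has a $(\delta,\sigma)$-paving with $m$ blocks. We assume that, for some number $R$,
\begin{equation}\label{R}
R\ge\max\Big\{R_0,\frac m{\sigma\mu}\Big\},\qquad\delta\le\frac18,\qquad\delta^p\le R^{-21}.
\end{equation}
Here $R_0$ is a sufficiently large constant that depends only on $p$ and $\eta$. We will construct a word of norm at most $1/2$ (Theorem \ref{paved}).

For $i\ne j$, let $E_{ij}$ be the orthogonal projection onto $\cH_i+\cH_j$. Put
\[
H=\sum_{j=1}^mE_j,\qquad H_i=\sum_{j\ne i}(E_{ij}-E_i).
\]
Since $\sum_{v\in G_j}\vec a_v\vec a_v^*\le2E_j$, the spectrum of $H$ lies in $[\mu/2,m]$. Also $0\le H_i\le mP_i$. Let $J$ be the least integer with $m2^{-J}\le\mu/2$, and let $\nu$ range over the $J$ numbers $m2^{-l}$, $0\le l<J$. Each of them exceeds $\mu/2$. Define
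\begin{equation}\label{K}
K_{ij\nu}=\sqrt\nu\,(H_i+\nu I)^{-1}P_iE_jE_i .
\end{equation}
Then $K_{ij\nu}=P_iK_{ij\nu}E_i$. Because $P_iE_j=(E_{ij}-E_i)E_j$, we have
\begin{equation}\label{Knorm}
K_{ij\nu}K_{ij\nu}^*\le\nu(H_i+\nu I)^{-1}H_i(H_i+\nu I)^{-1}\le\tfrac14P_i .
\end{equation}
We first show that a short word approximates $I-K_{ij\nu}$. We then show that the operators $E_i$ and $K_{ij\nu}^*$ together detect every error vector.

\begin{lemma}\label{pair}
Let $i\ne j$. Then $E_i+E_j\ge(\sigma/2)E_{ij}$. For every $n\ge1$ there is a convex combination, with coefficients $c_h$ depending only on $n$, such that
\[
\Big\|\sum_hc_h\,h(E_i+E_j)h^{-1}-E_{ij}\Big\|\le e^{-\sigma n}.
\]
Here $h$ ranges over the $2n+1$ alternating products of at most $n$ of the reflections $S=I-2E_i$ and $S'=I-2E_j$.
\end{lemma}

\begin{proof}
We may work on $\cH_i+\cH_j$, where $E_{ij}=I$ and $E_i+E_j$ is invertible. Its eigenvalues there are eigenvalues of the operator $\left(\begin{smallmatrix}I&E_iE_j\\E_jE_i&I\end{smallmatrix}\right)$ on the external direct sum $\cH_i\oplus\cH_j$. Therefore
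\[
Z=E_i+E_j-I=-\tfrac12(S+S')
\]
has norm at most $1-\sigma/2$. This gives the first assertion.

Let $\mathcal T=\frac12I+\frac14\Ad S+\frac14\Ad S'$. Expanding both sides shows that $\mathcal TZ=Z^3$. Since $Z^2$ commutes with $S$ and $S'$, we obtain $\mathcal T^n(E_i+E_j)=I+Z^{2n+1}$. Finally, $\mathcal T^n$ is a convex combination of the maps $\Ad h$.
\end{proof}

Fix $i$ and put
\[
X=E_i+\frac1mH_i=\frac1m\Big(E_i+\sum_{j\ne i}E_{ij}\Big),\qquad t=R^{-19}.
\]
Then $0\le X\le I$, and $X$ is the identity on $\cH_i$. So for every polynomial $q$ and every operator $Z$,
\begin{equation}\label{corner}
P_i\,\big(q(\ad X)Z\big)\,E_i=q\big(\tfrac1mH_i-I\big)P_iZE_i .
\end{equation}
The spectrum of $\ad X$ lies in $[-1,1]$, and \eqref{corner} places the small eigenvalues of $H_i$ next to the endpoint $-1$. There, a bounded polynomial of degree $D$ can resolve distances of order $D^{-2}$. This is the source of the square root.

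\begin{lemma}\label{generator}
There is a word $g$ of length $O(m\sigma^{-2}\log^2R)$ such that $g=I+tX+O(t^2)$.
\end{lemma}

\begin{proof}
Use Lemma \ref{pair} with $n=\lceil19\sigma^{-1}\log R\rceil$, so that its error is at most $t$. We have $n\le R^2$, and hence $n\delta^p\le t$. Obtain a word $\tilde h$ from each $h$ by replacing $S$ and $S'$ with $F_i$ and $F_j$. By \eqref{F}, $\tilde h^{\pm1}=h^{\pm1}+O(t)$. By \eqref{Bdot}, for $l\in\{i,j\}$ and $0\le s\le t$,
\[
\tilde hB_l(s)\tilde h^{-1}=I+s\,hE_lh^{-1}+O(st).
\]
Now take
\[
g=B_i(t/m)\prod_{j\ne i}\prod_h\tilde h\,B_i(tc_h/m)B_j(tc_h/m)\,\tilde h^{-1}.
\]
The arguments of the factors $B_l$ are nonnegative and have sum at most $2t$. Multiplying out gives $g=I+tX+O(t^2)$. The length is $O(mn^2)$.
\end{proof}

The next lemma lets us replace $\ad X$ by a difference quotient of $\Ad g$, with no dependence on the dimension.

\begin{lemma}\label{stable}
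Let $D\ge2$ and $q=\sum_{l=0}^Dq_lT_l$ with $|q_l|\le1$. Let $\cM=\ad X$, where $0\le X\le I$. Let $\cM'$ be a linear map on operators such that $\varepsilon=\|\cM'-\cM\|\le1/(4D^6)$. Then
\[
\|q(\cM')-q(\cM)\|\le4D^7\varepsilon,\qquad\|q(\cM')\|\le3D^3 .
\]
\end{lemma}

\begin{proof}
For a polynomial $f$, evaluation in an eigenbasis of $X$ shows that
\[
f(\cM)Z=f(X)Z-\int_0^1f'(X-sI)\,Z\,\mathbf 1_{(s,1]}(X)\,ds .
\]
Hence $\|f(\cM)\|\le\max_{[-1,1]}|f|+\max_{[-1,1]}|f'|$. By Markov's inequality for polynomials, $\|T_l(\cM)\|\le1+l^2$ and $\|U_l(\cM)\|\le(l+1)^3$.

Put $\mathcal E=\cM'-\cM$ and $\Delta_l=T_l(\cM')-T_l(\cM)$. Then $\Delta_0=0$, $\Delta_1=\mathcal E$ and
\[
\Delta_{l+1}=2\cM\Delta_l-\Delta_{l-1}+2\mathcal E\,T_l(\cM').
\]
The solution of this recurrence is
\[
\Delta_l=U_{l-1}(\cM)\mathcal E+2\sum_{n=1}^{l-1}U_{l-1-n}(\cM)\,\mathcal E\,T_n(\cM').
\]
Suppose that $l\le D$ and $\|\Delta_n\|\le1$ for $n<l$. Then $\|T_n(\cM')\|\le2D^2$ for $n<l$, and so $\|\Delta_l\|\le4D^6\varepsilon\le1$. By induction this holds for every $l\le D$. Summing over $l$ gives the first bound. It also gives $\|q(\cM')\|\le(D+1)(D^2+2)\le3D^3$.
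\end{proof}

\begin{proposition}\label{shear}
Each of the operators $P_i$, $I\pm K_{ij\nu}$ and $I\pm K_{ij\nu}^*$ is within $O(R^{-10})$ of a word of length
\[
O\big(m^{3/2}\sigma^{-2}\mu^{-1/2}\log^3R\big).
\]
\end{proposition}

\begin{proof}
\emph{Step 1: a polynomial.} Put $a=1+\nu/m$ and $r=a-\sqrt{a^2-1}$. For $\xi\in[-1,1]$, the generating function of the $T_l$ gives
\[
\frac{\sqrt\nu}{m(1+\xi)+\nu}=\frac{\sqrt\nu}{m\sqrt{a^2-1}}\Big(1+2\sum_{l\ge1}(-r)^lT_l(\xi)\Big).
\]
Since $a^2-1\ge2\nu/m\ge\mu/m$ and $m\ge2$, the coefficient of $T_l$ has modulus at most $r^l$, and $r\le(1+\sqrt{\mu/m})^{-1}$. Let $q$ be the truncation of the series at degree
\[
D=\big\lceil22\sqrt{m/\mu}\,\log R\big\rceil=O(\sqrt R\log R).
\]
The truncation error is at most $r^D\sqrt{m/\mu}\le R^{-10}$. By \eqref{K} and \eqref{corner},
\[
P_i\big(q(\ad X)E_j\big)E_i=K_{ij\nu}+O(R^{-10}).
\]

Let $g$ be the word of Lemma \ref{generator}, and put
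\[
\cM'=t^{-1}(\Ad g-I),\qquad Y=q(\cM')\dot B_j .
\]
Then $\cM'=\ad X+O(R^{-19})$ and $D\le R$. Lemma \ref{stable} and \eqref{Bdot} give
\begin{equation}\label{Y}
\|Y\|=O(R^3),\qquad P_iYE_i=K_{ij\nu}+O(R^{-10}).
\end{equation}

\emph{Step 2: a word tangent to $Y$.} Write $q((z-1)/t)=\sum_{l=0}^Dc_lz^l$, so that $Y=\sum_lc_l\,g^l\dot B_jg^{-l}$. By the Chebyshev recurrence, the moduli of the coefficients of $T_l((z-1)/t)$ have sum at most $(5/t)^l$. Hence $\sum_l|c_l|\le R^{20D}$. For $|s|\le s_0R^{-20D}$, define
\begin{align*}
W(s)&=\prod_{l=0}^Dg^lB_j(c_ls)g^{-l}\\
&=B_j(c_0s)\,g\,B_j(c_1s)\,g\cdots g\,B_j(c_Ds)\,g^{-D}.
\end{align*}
The second expression is a word containing only $2D$ copies of $g^{\pm1}$. For $l\le D$ we have $\|g^{\pm l}\|\le2$. So the first expression and \eqref{Bdot} give
\begin{equation}\label{W}
W(s)=I+sY+O(s^2R^{40D}).
\end{equation}
There is no error term of order zero in \eqref{W}, because $g^{-1}$ is the exact inverse of $g$ and $B_j(0)=I$.

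\emph{Step 3: amplification.} Let $n$ be the least integer with $e^{-ns_0}\le R^{-40D-13}$. Put $s=e^{-ns_0}$ and $V=B_i(s_0)^n$. Then $n=O(D\log R)$, so $n\le R$ and $n\delta^p\le R^{-20}$. The word $V$ is the identity on $\cH_i^\perp$. On $\cH_i$, \eqref{B} gives $V^{\pm1}=s^{\mp1}(I+O(R^{-20}))$. Therefore
\[
sV=E_i+O(R^{-13}),\qquad V^{-1}=P_i+O(R^{-13}).
\]
The second relation provides the word for $P_i$. By \eqref{Y} and \eqref{W},
\[
V^{-1}W(\pm s)V=I+V^{-1}\big(\pm Y+O(R^{-13})\big)(sV)=I\pm K_{ij\nu}+O(R^{-10}).
\]
The adjoint words approximate $I\pm K_{ij\nu}^*$. All these words have length $O(Dm\sigma^{-2}\log^2R)$, as claimed.
\end{proof}

The operator $H_i$ changes with $i$. The next proof shows that if block $i$ fails to detect a vector, then the resolvents of $H_i$ and $H$ nearly agree on that vector. This cannot happen for every block and every $\nu$.

\begin{lemma}\label{detect}
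Let $\vec x\in\cH$, and let $\zeta$ be the largest of the numbers $\|E_i\vec x\|$ and $\|K_{ij\nu}^*\vec x\|$. Then
\[
\zeta^2\ge\frac{\sigma^2}{18Jm^3}\,\|\vec x\|^2 .
\]
\end{lemma}

\begin{proof}
Fix $i$ and $\nu$, and put
\[
\vec u=\sqrt\nu(H_i+\nu I)^{-1}P_i\vec x,\qquad\vec w=\sqrt\nu(H+\nu I)^{-1}\vec x .
\]
Then $E_i\vec u=\vec0$. Writing $\vec r_j=(E_j-E_{ij})\vec u$, we find that
\begin{equation}\label{compare}
(H+\nu I)(\vec u-\vec w)=\sum_{j\ne i}\vec r_j-\sqrt\nu\,E_i\vec x .
\end{equation}
The vector $\vec r_j$ lies in $\cH_i+\cH_j$. It satisfies $E_j\vec r_j=\vec0$ and $E_i\vec r_j=E_iE_j\vec u=K_{ij\nu}^*\vec x$. So Lemma \ref{pair} gives $\|\vec r_j\|^2\le2\zeta^2/\sigma$. That lemma also gives $H\ge(\sigma/2)E_{ij}$, and hence $\|(H+\nu I)^{-1/2}E_{ij}\|^2\le2/\sigma$. Multiplying \eqref{compare} by $(H+\nu I)^{-1/2}$, we obtain
\[
\|E_i\vec w\|=\|E_i(\vec u-\vec w)\|\le\|(H+\nu I)^{1/2}(\vec u-\vec w)\|\le(m-1)\frac{2\zeta}\sigma+\zeta\le\frac{2m\zeta}\sigma .
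\]
The vector $\vec w$ does not depend on $i$. Squaring, and summing over $i$ and $\nu$, gives
\[
\sum_\nu\vec x^*\,\nu H(H+\nu I)^{-2}\,\vec x\le\frac{4Jm^3\zeta^2}{\sigma^2}.
\]
Every eigenvalue $\lambda$ of $H$ lies in $[\nu/2,\nu]$ for some $\nu$, and then $\nu\lambda/(\lambda+\nu)^2\ge2/9$. So the left side is at least $\frac29\|\vec x\|^2$.
\end{proof}

\begin{theorem}\label{paved}
Suppose that the system satisfies \eqref{A1} and has a $(\delta,\sigma)$-paving for which \eqref{R} holds. Then there is a word of length
\[
O\big(m^9\sigma^{-4}\mu^{-1/2}\log^6R\big)
\]
whose norm on $\cH$ is at most $1/2$. The word depends only on the partition and on $p,\eta,\mu,\sigma,R$.
\end{theorem}

\begin{proof}
Since $K_{ij\nu}=P_iK_{ij\nu}E_i$, we have
\begin{equation}\label{four}
P_i(I-K_{ij\nu})(I+K_{ij\nu}^*)P_i=I-\big(E_i+K_{ij\nu}K_{ij\nu}^*\big).
\end{equation}
List the operators $E_i+K_{ij\nu}K_{ij\nu}^*$ as $M_1,\dots,M_n$, where $n\le Jm^2\le R^3$. By \eqref{Knorm}, $0\le M_l\le I$.

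Given $\vec x_0\in\cH$, put $\vec x_l=(I-M_l)\vec x_{l-1}$ and $d_l=\|M_l^{1/2}\vec x_{l-1}\|$. Then
\[
\|\vec x_l-\vec x_{l-1}\|\le d_l,\qquad\|\vec x_{l-1}\|^2-\|\vec x_l\|^2\ge d_l^2 .
\]
It follows that, for every $l$,
\[
\|M_l^{1/2}\vec x_0\|^2\le(d_1+\dots+d_l)^2\le n\big(\|\vec x_0\|^2-\|\vec x_n\|^2\big).
\]
By Lemma \ref{detect}, the left side is at least $\sigma^2\|\vec x_0\|^2/(18Jm^3)$ for some $l$. Hence
\[
\|(I-M_n)\cdots(I-M_1)\|\le1-\theta,\qquad\theta=\frac{\sigma^2}{36J^2m^5}.
\]
We have $\theta\ge R^{-6}$, because $J=O(\log R)$ and $m/\sigma\le R$.

Replace each factor on the left of \eqref{four} by its word from Proposition \ref{shear}. This changes each contraction $I-M_l$ by $O(R^{-10})$, and so it changes their product by $O(R^{-7})$. The resulting word has norm at most $1-\theta/2$ and length $O(m^{7/2}\sigma^{-2}\mu^{-1/2}\log^4R)$. Repeating it $\lceil2/\theta\rceil$ times proves the theorem.
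\end{proof}

\section{Consistent Systems}

It remains to find a paving with few blocks. Put $\ell=\log_2(2k)$. We use the following case of \cite[Theorem 1.1]{Tropp}. Let $Z$ be a Hermitian $k\times k$ matrix with zero diagonal. Let $Z'$ be the principal submatrix obtained by keeping each index independently with probability $\rho$. Then, for $n\ge\max\{2,2\log k\}$,
\begin{equation}\label{tropp}
\big(\mathbb E\|Z'\|^n\big)^{1/n}\le C\Big(n\max_{u,v}|Z_{uv}|+\sqrt{\rho n}\,\max_v\|Z\vec e_v\|+\rho\|Z\|\Big),
\end{equation}
where $C$ is absolute and the $\vec e_v$ are the standard basis vectors.

For $\tau>0$, the \emph{$\tau$-graph} of the system joins distinct equations $u$ and $v$ when $|\vec a_u^*\vec a_v|>\tau$.

\begin{lemma}\label{paving}
There are absolute constants $c_0,C_0>0$ with the following property. Assume \eqref{A1} and \eqref{A2}, let $0<\delta\le\sigma/8$, and put $\tau=c_0\delta/\ell^2$. There is a random partition into
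\[
m\le C_0\Lambda^3\ell^{12}\delta^{-6}
\]
blocks that is a $(\delta,\sigma)$-paving with probability at least $1-1/(16k^2)$. Its distribution depends only on $\Lambda$, $\tau$ and the $\tau$-graph.
\end{lemma}

\begin{proof}
Put $m_0=\lceil\Lambda/\tau^2\rceil$. If $m_0>k$, the partition into single equations suffices. So assume that $m_0\le k$.

Write $\cG=I+Y+Z$, where $Y$ holds the off-diagonal entries of modulus greater than $\tau$ and $Z$ holds the others. For each $u$,
\[
\sum_v|\cG_{uv}|^2=\|A\vec a_u\|^2\le\Lambda .
\]
Hence the $\tau$-graph has degree at most $m_0$, and the absolute row sums of $Y$ are at most $\Lambda/\tau$. It follows that $\|Z\|\le\|\cG-I\|+\|Y\|\le2\Lambda/\tau$. The columns of $Z$ have norm at most $\sqrt\Lambda$.

Color the equations greedily with at most $m_0^2+1$ colors, so that equations at distance one or two in the $\tau$-graph have different colors. Also give each equation an independent uniform label in $\{1,\dots,m_0\}$. A block consists of the equations with a given color and a given label. There are at most $m_0(m_0^2+1)$ blocks.

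For two distinct labels, let $Z'$ be the submatrix of $Z$ on the equations that carry either label. Apply \eqref{tropp} with $\rho=2/m_0$ and $n=4\ell$. The right side is at most an absolute multiple of $\ell\tau$. If $c_0$ is small enough, Markov's inequality gives
\[
\mathbb P\big(\|Z'\|>\delta/\ell\big)\le e^{-4\ell}\le(2k)^{-4}.
\]
There are at most $k^2$ pairs of labels. So, with the stated probability, $\|Z'\|\le\delta/\ell$ for all of them. Assume that this holds.

The matrix $Y$ vanishes within each block, so $\|L_i+L_i^*\|\le\delta/\ell$. Repeated bisection of the index set writes $L_i$ as a sum of at most $\ell$ matrices. Each of these consists of submatrices of $L_i+L_i^*$ that occupy disjoint rows and disjoint columns. Therefore $\|L_i\|\le\delta$.

The submatrix of $Y$ with rows in $G_i$ and columns in $G_j$ has at most one nonzero entry in each row and each column. By \eqref{A2}, its norm is at most $1-\sigma$. The corresponding submatrix of $Z$ has norm at most $\delta$, and the Gram matrices of both blocks are at least $(1-\delta)I$. Hence, for $i\ne j$,
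\[
\|E_iE_j\|\le\frac{1-\sigma+\delta}{1-\delta}\le1-\frac\sigma2 .\qedhere
\]
\end{proof}

\begin{theorem}\label{main}
There is an absolute constant $c$, and for every $\eta\in(0,1)$ there is a constant $C_\eta$, such that the following holds. Let $A$ have $k$ unit rows and satisfy \eqref{A1} and \eqref{A2}. Then there is a schedule of
\[
N\le C_\eta\Big(\frac{\Lambda\log_2(2k)}\sigma\Big)^c\mu^{-1/2-\eta}
\]
forward and backward sweeps, with all parameters in $\{0\}\cup(2-\eta,2+\eta)$, whose periodic repetition satisfies
\[
\|\vec x^{(nN)}-\vec x^M\|\le2^{-n}\|\vec x^{(0)}-\vec x^M\|
\]
for all $n\geq0$, all $\vec b\in\mathcal R(A)$ and all $\vec x^{(0)}\in\mathcal R(A^*)$. Here $\vec x^{(j)}$ is the iterate after $j$ sweeps. With probability at least $1-1/(16k^2)$, such a schedule is produced by a random construction that uses only $\eta,k,\mu,\Lambda,\sigma$ and the $\tau$-graph, where
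\[
\tau=c_\eta\,\frac{\sigma}{\ell^2}\Big(\frac{\sigma\mu}{\Lambda\ell}\Big)^{\eta/55}
\]
and $c_\eta>0$ depends only on $\eta$.
\end{theorem}

\begin{proof}
Put $\gamma=\eta/55$ and $p=\lceil420/\gamma\rceil$. With a large constant $M_0=M_0(\eta)$, set
\[
M=\frac{M_0\Lambda\ell}{\sigma\mu},\qquad\delta=\frac\sigma8M^{-\gamma},\qquad R=M^{20}.
\]
Lemma \ref{paving} gives a $(\delta,\sigma)$-paving with
\[
m\le8^6C_0\Lambda^3\ell^{12}\sigma^{-6}M^{6\gamma}.
\]
Thus $m/(\sigma\mu)\le8^6C_0M^{13}\le R$ and $R\ge R_0$, provided that $M_0$ is large enough. Also $\delta^p\le M^{-420}=R^{-21}$. So \eqref{R} holds. Since $\log^6R=O(M^\gamma)$, Theorem \ref{paved} gives a word of norm at most $1/2$ and length
\[
O\big(\Lambda^{27}\ell^{108}\sigma^{-58}\mu^{-1/2}M^{55\gamma}\big),
\]
with a constant that depends only on $\eta$. Because $55\gamma=\eta$, the theorem follows with $c=109$.
\end{proof}

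We have not tried to reduce $c$.

We now pass to the distributed algorithm of \cite{HKW,BHD}. Its equations are placed at the nodes of a tree with root $r$. In one iteration, each node applies \eqref{step} to the estimate received from its parent, and the estimates at the leaves are averaged with positive weights. Let $w(r,v)$ be the total weight of the leaves at or below $v$. A \emph{node update} is an application of \eqref{step} with a nonzero parameter.

\begin{corollary}\label{tree}
Let a consistent system satisfying \eqref{A1} and \eqref{A2} be distributed over any weighted rooted tree, and let $\vec x^{(0)}\in\mathcal R(A^*)$. There is a periodic schedule for the distributed algorithm that halves the error in each period and makes at most $kN$ node updates per period, with $N$ as in Theorem \ref{main}. Each iteration makes one node update, and its parameter satisfies $|w(r,v)\,\omega_v-2|<\eta$.
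\end{corollary}

\begin{proof}
An iteration in which only $\omega_v$ is nonzero performs \eqref{step} with the parameter $w(r,v)\omega_v$. Carry out the updates of Theorem \ref{main} one at a time.
\end{proof}

\begin{remark}
For an inconsistent system, one period is an affine map of $\mathcal R(A^*)$ with the same linear part. So the iterates at the ends of the periods converge at the same rate. We do not claim that their limit is a least-squares solution.
\end{remark}

\section{Examples}

We first restate Theorem \ref{main} for SOR. For a system $\cG\vec y=\vec b$ with unit diagonal, the SOR update at $v$ adds $\omega(\vec b-\cG\vec y)_v$ to $y_v$.

\begin{corollary}\label{SOR}
Let $\cG$ be a positive semidefinite $k\times k$ matrix with unit diagonal. Suppose that its nonzero eigenvalues lie in $[\mu,\Lambda]$ and that its off-diagonal entries have modulus at most $1-\sigma$. If $\cG\vec y=\vec b$ is consistent, then point SOR with the schedule of Theorem \ref{main} halves the energy seminorm $(\vec e^*\cG\vec e)^{1/2}$ of the error $\vec e$ in each period of $N$ forward and backward sweeps.
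\end{corollary}

\begin{proof}
Factor $\cG=AA^*$. The substitution $\vec x=A^*\vec y$ turns each SOR update into \eqref{step}, and it turns the energy seminorm into the Euclidean norm.
\end{proof}

In this setting the $\tau$-graph is found in one pass over the entries of $\cG$. When only $A$ is given, the cost of finding it is not included in our count of sweeps.

\begin{example}
Let $\cG$ be the normalized Laplacian of a connected simple graph with $k\ge3$ vertices, and let $\lambda_2$ be its least nonzero eigenvalue. We may take $\Lambda=2$. Every edge has an endpoint of degree at least two, so we may take $\sigma=1-1/\sqrt2$. Hence
\[
O_\eta\big(\log^c(2k)\,\lambda_2^{-1/2-\eta}\big)
\]
forward and backward SOR sweeps halve the error. This holds for every ordering of the vertices and for all degrees and chromatic numbers.
\end{example}

\begin{example}
Let $A$ be square, with independent rows uniform on the unit sphere of $\mathbb R^k$, and fix $\eta$. Standard estimates for Gaussian matrices (see \cite{Edelman} for the extreme eigenvalues) show that, with probability tending to one, \eqref{A1} holds with $\Lambda=5$ and $\mu=k^{-2-\eta}$, and all inner products of distinct rows are at most $k^{-1/3}$ in modulus. Take $\sigma=1/2$. For large $k$, the threshold $\tau$ exceeds $k^{-1/3}$, so the $\tau$-graph has no edges. Since $\eta$ is arbitrary, for each $\varepsilon>0$ a schedule drawn independently of $A$ halves the error in $O_\varepsilon(k^{1+\varepsilon})$ sweeps with probability tending to one. For these matrices, the general bounds in \cite{OZ,SV} are of order at least $k^2$ sweeps.
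\end{example}

The last example is the usual propagation argument. It shows that the exponent $1/2$ cannot be lowered, even with full knowledge of the system.

\begin{proposition}\label{lower}
For every even $d\ge4$ there are an ordered consistent system with $k=d-1$ equations and an initial estimate in $\mathcal R(A^*)$ with the following properties. The system satisfies \eqref{A1} and \eqref{A2} with $\mu=2/d^2$, $\Lambda=2$ and $\sigma=1/2$. Every schedule needs at least $\frac14\mu^{-1/2}$ sweeps to halve the error.
\end{proposition}

\begin{proof}
Take $\vec b=\vec0$ and the rows $(\vec e_v-\vec e_{v+1})/\sqrt2$, listing those with odd $v$ first. The nonzero eigenvalues of the Gram matrix are $1-\cos(j\pi/d)$, $1\le j<d$, and they lie in $[2/d^2,2]$. Let $\vec x^{(0)}$ equal $1$ in its first $d/2$ entries and $-1$ in the others.

The update at $v$ changes only $x_v$ and $x_{v+1}$, and it does nothing if they are equal. A sweep in either direction consists of two rounds of updates on disjoint pairs. So after $N$ sweeps at most the $4N$ central entries have changed, and $\|\vec x^{(N)}\|^2\ge d-4N$. To halve the error, we need $N\ge3d/16\ge\frac14\mu^{-1/2}$.
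\end{proof}

\begin{remark}
The proof of Theorem \ref{main} uses \eqref{A2} to control the angles between blocks, and it uses backward sweeps to obtain the exact inverses in \eqref{W}. The word $V$ in Proposition \ref{shear} magnifies part of the error by a factor exponential in $D$. We leave open whether the same exponent can be reached with nearly parallel rows, with forward sweeps only, or with polynomially bounded intermediate iterates.
\end{remark}

\end{document}
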